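# Conduction block by a passive bath in the tridomain model of cardiac electrophysiology

Claude

*Autonomous unpublished manuscript*

*Keywords:* Tridomain model; Depth resistance; Conduction block; Travelling waves; Cardiac electrophysiology

**Abstract.** In the tridomain model, a sheet of cardiac tissue is coupled to a conducting bath through a depth resistance. We show that a tissue which conducts when this resistance is zero, and also when it is infinite, can lose conduction at intermediate values, although no current is applied. We work in the plane, with constant isotropic conductivities, a small extracellular conductivity and slow recovery. For the Rogers–McCulloch kinetics with threshold $\theta_*<\theta<1/2$, where $\theta_*\approx0.3275$, we find the limiting window of blocking resistances in closed form. Inside it, every solution starting in the natural invariant range returns to rest. Outside its closure, some planar wave propagates forever. For the classical FitzHugh–Nagumo kinetics with $0.48\le\theta<1/2$ we prove a weaker statement: pulses exist for small and for large resistances, but there is no nonzero bounded planar travelling wave in an explicit intermediate range.

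## 1. Introduction

### 1.1. Scope

Cardiac tissue is normally in contact with blood or with a perfusing solution. For a thin sheet, this is described by the tridomain model [3,10], which adds a bath potential to the bidomain equations and couples it to the extracellular potential through a *depth resistance* $\Gamma$. Ainseba, Bendahmane and Ruiz-Baier [1] studied how to damp the electrical activity in this model by an optimal current applied in the bath.

Here we ask what the bath does when no current is applied. Can a suitable depth resistance extinguish the activity by itself?

There are reasons to expect that it cannot. The bath is an additional path for the local circuit currents, and it is usually found to accelerate conduction (see e.g. [16]). The diffusion operator of the model is monotone in $\Gamma$. For isotropic conductivities, the limits $\Gamma=0$ and $\Gamma=\infty$ are even the same equation, up to a change of length scale. Nevertheless, we prove that the answer is yes when the extracellular conductivity is small, recovery is slow and the threshold is not too low.

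For the Rogers–McCulloch variant [15] of the FitzHugh–Nagumo kinetics we obtain an explicit window of resistances. Inside it, the transmembrane potential decays exponentially, with a bound independent of the admissible initial state (Theorem 3.1). Both ends of the window are sharp in our asymptotic regime (Theorem 4.1). For the classical kinetics used in [1], with threshold close to $1/2$, we prove the loss and return of conduction at the level of travelling waves (Theorem 5.1).

The mechanism involves two length scales. A wave carried by the tissue alone is narrow, and the bath acts on it as a leak. A wave carried by the bath is wide, and it needs enough coupling to ignite resting tissue. In the window, the leak stops waves of the first kind and the coupling is too weak for waves of the second kind. The main task is to exclude every combination of the two. We do so by showing that recovery creates quiet regions on both scales, and that these regions are protected by barriers.

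The closest earlier work is numerical. Schneider, Schöll and Dahlem [17] and Bachmair and Schöll [4] added a nonlocal feedback to the FitzHugh–Nagumo system and observed the suppression of pulses. In particular, [4] treats a coupling of the form that we derive from the bath, and finds acceleration or suppression depending on its parameters. Faye and Scheel [11] constructed pulses for purely nonlocal coupling. The pinning of scalar nonlocal fronts is due to Bates, Fife, Ren and Wang [5], and our constant $k_2$ is the pinning threshold computed by Anderson, Faye, Scheel and Stauffer [2]; see also [6]. This pinning disappears as soon as local diffusion is present [7], so it does not by itself give a block. Other rigorous mechanisms rely on a domain that is small relative to the diffusion [8], or on heterogeneity [9]. We are not aware of an earlier proof of global extinction by such a coupling in a homogeneous medium of arbitrary size. In Section 4 we use the barriers of Fife and McLeod [12] and the squeezing argument of Chen [7].

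We first recall the model. Section 2 reduces it to an equation with local and nonlocal diffusion. Extinction is proved in Section 3 and conduction in Section 4. Section 5 treats the classical kinetics, and Section 6 lists what remains open.

### 1.2. The two-dimensional tridomain model

Let $u_i,u_e,u_s$ be the intracellular, extracellular and bath potentials. The transmembrane potential is $v=u_i-u_e$ and the depth voltage is $v_2=u_e-u_s$. We take constant scalar conductivities $\sigma_i,\sigma_e,\sigma_s>0$ and no applied currents. After normalizing the membrane constants and absorbing the depth into $\Gamma$, the system of [1] becomes

$$
\begin{aligned}
&\partial_tv-\sigma_i\Delta u_i+I_{\rm ion}(v,w)=0,\\
&\partial_tv+\sigma_e\Delta u_e+I_{\rm ion}(v,w)=\Gamma^{-1}v_2,\\
&-\sigma_s\Delta u_s=\Gamma^{-1}v_2,\\
&\partial_tw=av-bw,\qquad x\in\mathbb R^2,\ t>0,
\end{aligned}\tag{1.1}
$$

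with $a,b>0$. For $f(v)=v(1-v)(v-\theta)$ and $0<\theta<1/2$, we consider

$$
\text{(RM)}\quad I_{\rm ion}=vw-f(v),\qquad\qquad\text{(FHN)}\quad I_{\rm ion}=w-f(v).
$$

Set $\sigma=\sigma_i+\sigma_e$. The results are expressed through the parameters

$$
k=\frac{\sigma_i^2}{\sigma^2\,\Gamma},\qquad \varepsilon=\frac{\sigma_e(\sigma+\sigma_s)}{\sigma_i\sigma_s}.
$$

Thus $k$ is a normalized depth conductance, and $\varepsilon$ is small when $\sigma_e\ll\sigma_i,\sigma_s$. The window is $k_1<k<k_2$, where

$$
k_1=\frac{(1-2\theta)(2-\theta)}9,\qquad k_2=\frac{1-\theta+\theta^2-\sqrt{1-2\theta}}3. \tag{1.2}
$$

It is nonempty exactly when $\theta>\theta_*$, where $\theta_*\approx0.3275$ solves $(1+\theta)^4=9(1-2\theta)$. For $\theta=0.4$ it is approximately $(0.036,0.104)$.

## 2. Preliminaries and reduction of the state equations

Put $D=\sigma_i\sigma_e/\sigma$ and $\mu=\Gamma^{-1}(\sigma^{-1}+\sigma_s^{-1})$, so that $D\mu=\varepsilon k$.

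**Lemma 2.1.** *For $0<\Gamma<\infty$ and bounded potentials, system (1.1) is equivalent to*

$$
\partial_tv=D\Delta v+k(z-v)-I_{\rm ion},\qquad z-\mu^{-1}\Delta z=v,\qquad \partial_tw=av-bw. \tag{2.1}
$$

**Proof.** The first two equations of (1.1) give $\sigma\Delta u_e=\Gamma^{-1}v_2-\sigma_i\Delta v$. With the third we get $\Delta v_2=\mu v_2-(\sigma_i/\sigma)\Delta v$. Hence $z=v+(\sigma/\sigma_i)v_2$ satisfies $\Delta z=\mu(z-v)$, and $\sigma_i\Delta u_i=D\Delta v+k(z-v)$. Conversely, one recovers (1.1) by setting $v_2=\sigma_i(z-v)/\sigma$ and $u_s=-\sigma_iz/(\sigma+\sigma_s)$. □

The diffusion in (2.1) has symbol $-Q_\Gamma$, where

$$
Q_\Gamma(\xi)=D|\xi|^2\Big(1+\frac1\varepsilon\,\frac{\mu}{\mu+|\xi|^2}\Big).
$$

As $\Gamma$ decreases from $\infty$ to $0$, this increases from $D|\xi|^2$ to $D(1+1/\varepsilon)|\xi|^2$. These two local equations define the cases $k=0$ and $k=\infty$.

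Replacing $\sqrt\mu\,x$ by $x$, we obtain on the *bath scale*

$$
\partial_tv=\nu^2\Delta v+k(z-v)-I_{\rm ion},\qquad z=K*v,\qquad \nu=\sqrt{\varepsilon k}. \tag{2.2}
$$

Here $K$ is the kernel of $(1-\Delta)^{-1}$. It is a radial probability density whose marginal is $K_1(s)=\frac12e^{-|s|}$. The variable $y=x/\nu$, in which the local diffusivity is $1$, is the *tissue scale*. We always take $\nu\le1$.

For (RM), we call initial data, and the corresponding solution, *admissible* if they are bounded and measurable with $0\le v_0\le1$ and $w_0\ge0$. Since $K\ge0$, the equation for $v$ with given $w$ obeys the comparison principle. On a subdomain, the ordering is required on the whole complement. Admissible data therefore give a unique global bounded solution, with $0\le v,z\le1$ and $w\ge0$. We shall use

$$
f(v)\le v\ \text{ on }[0,1],\qquad f(v)\le-\theta v/4\ \text{ on }[0,\theta/2]. \tag{2.3}
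$$

We need two facts about scalar fronts. First, if $\alpha_1<\alpha_2<\alpha_3$, the equation $u_t=u_{xx}-\prod_n(u-\alpha_n)$ has the explicit logistic front, in which $\alpha_3$ invades $\alpha_1$ with signed speed $(\alpha_1+\alpha_3-2\alpha_2)/\sqrt2$. Let $S=1+\theta$. For $0\le j<(1-\theta)^2/4$, the largest zero $p_j$ of $f(v)-jv$ and the corresponding speed $c_j$ thus satisfy

$$
j=p_j(S-p_j)-\theta,\qquad c_j=\frac{3p_j-2S}{\sqrt2},\qquad p_{k_1}=\frac{2S}3. \tag{2.4}
$$

Second, Yagisita [18] proved that $u_t=J*u-u+h(u)$ has a monotone travelling front joining $0$ and $1$ for every probability measure $J$ and every smooth bistable $h$ with positive derivative at its middle zero. So for each $k>0$ there are $c\in\mathbb R$ and a nondecreasing $P$ with

$$
cP'=k(K_1*P-P)+f(P)\quad\text{a.e.},\qquad P(-\infty)=0,\quad P(+\infty)=1. \tag{2.5}
$$

The next lemma is the pinning criterion of [5,2]. We include a short proof for our kernel.

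**Lemma 2.2.** *In (2.5), $c>0$ if $k>k_2$, and $c\le0$ if $k<k_2$.*

**Proof.** Let $g(s)=s-f(s)/k$ and $g^*(s)=\max_{[0,s]}g$. For $0<s<1$, set $x(s)=\inf\{P>s\}$ and $\zeta(s)=(K_1*P)(x(s))$. If $\mathcal K$ is the distribution function of $K_1$, then $\zeta(s)=\int_0^1\mathcal K(x(s)-x(s'))\,ds'$. By symmetry $\int_0^1\zeta=1/2$, so

$$
k\int_0^1(\zeta-g)=\int_0^1f=\frac{1-2\theta}{12}.
$$

Equation (2.5) reads $cP'=k(K_1*P-g(P))$. If $c\le0$, taking left limits gives $\zeta\le g^*$. If $c>0$, then $P$ is continuous and $\zeta\ge g$. Since $\zeta$ is nondecreasing, in this case $g^*\le\zeta\le1$.

Let $\kappa=\max f'=(1-\theta+\theta^2)/3$. Computing the area between a cubic and the tangent at its local maximum, we find

$$
k\int_0^1(g^*-g)\le\tfrac34(\kappa-k)_+^2,
$$

with equality if $g^*\le1$. Since $\frac34(\kappa-k_2)^2=(1-2\theta)/12$, both claims follow. □

## 3. Extinction at intermediate depth resistance

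**Theorem 3.1.** *Consider (RM) with $\theta_*<\theta<1/2$ and $k_1<k<k_2$. For every $a>0$ there is $b_0>0$, and for every $b\in(0,b_0]$ there are $\varepsilon_0,C>0$, such that if $\varepsilon\le\varepsilon_0$, then every admissible solution satisfies*

$$
0\le v(x,t)\le Ce^{-\theta t/4}\qquad\text{for all }x\in\mathbb R^2,\ t\ge0.
$$

*In particular, $(v,w)\to(0,0)$ uniformly.*

**Remark 3.1.** By even reflection, the theorem holds with the same constants on every rectangle with zero flux conditions. Under its assumptions, the cost functional of [1] at zero control is therefore bounded per unit observed area, uniformly in the time horizon and the initial state.

The proof uses three lemmas. Let $G(x)=(4\pi)^{-1}e^{-|x|^2/4}$, for which $\int|\Delta G|=2/e<1$. We note the following fact.

(F) *Given $J\in L^1(\mathbb R^2)$ and $R,\eta>0$, there is $m_0\in(0,1)$ such that $0\le v\le1$ and $\int Gv\le m_0$ imply $|J*v|\le\eta$ on $\{|x|\le R\}$.*

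To see this, split $J$ into a bounded, compactly supported part and a part with small $L^1$ norm.

The first lemma says that each region is excited only for a small fraction of the time.

**Lemma 3.1.** *Let $k\le1$, and let $\phi$ be a smooth probability density with $\nu^2\int|\Delta\phi|\le1$. For an admissible solution, $m(t)=\int\phi v\,dx$ satisfies $m'\le3$. On every time interval $I$ of length $T\ge1$,*

$$
\frac1T\int_Im\,dt\le\sqrt{\frac8{aT}}+2\sqrt{\frac ba}. \tag{3.1}
$$

**Proof.** Take $I=[0,T]$. Equation (2.2) gives $m'\le3-\int\phi vw$, so $\int_0^T\!\int\phi vw\le4T$. Let $\tilde w$ solve $\tilde w_t=av-b\tilde w$ with $\tilde w(0)=0$. Then $0\le\tilde w\le w$, and hence

$$
\frac12\int\phi\,\tilde w(T)^2+b\int_0^T\!\!\int\phi\,\tilde w^2\le4aT.
$$

By the Cauchy–Schwarz inequality,

$$
a\int_0^Tm=\int\phi\,\tilde w(T)+b\int_0^T\!\!\int\phi\,\tilde w\le\sqrt{8aT}+2T\sqrt{ab}.\qquad\square
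$$

The weight $\phi$ may be a translate of $G$ on either scale. We use the tissue scale first.

**Lemma 3.2.** *Let $k\le1$, $j>k_1$ and $\beta>0$. There are $R_1,\eta_1>0$, and for each $a>0$ there are $T_1,b_1>0$, all independent of $\nu$, with the following property. If $b\le b_1$ and an admissible solution satisfies*

$$
k+w\ge j,\quad z\le\eta_1\qquad\text{for }|y-y_0|\le R_1,\ \ t_0\le t\le t_0+T_1,
$$

*then $v(y_0,t_0+T_1)\le\beta$.*

**Proof.** We may take $y_0=0$ and decrease $\beta$. The condition $j>k_1$ means that

$$
\int_0^s(jr-f(r))\,dr=s^2\Big(\frac{s^2}4-\frac{Ss}3+\frac{\theta+j}2\Big)>0\qquad\text{for all }s>0.
$$

The integrand is positive on $(0,\theta]$. So for small $\beta$, and then small $\eta_1\le\beta/12$, the function $H(s)=\int_\beta^s(jr-f(r)-2\eta_1)\,dr$ satisfies $H'(\beta)>0$ and $H>0$ on $(\beta,1]$.

The solution of $U''=H'(U)$, $U(0)=\beta$, $U'(0)=0$ therefore increases and reaches $1$ at some finite $\ell$. With $R=\max_{[0,\ell]}U'/\eta_1$, the $C^1$ function $\bar v(y)=U((|y|-R)_+)$ satisfies

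$$
\Delta\bar v+f(\bar v)-j\bar v+\eta_1\le0\qquad\text{for }|y|<R+\ell.
$$

By (3.1) and (F), if $T_1$ is large and $b_1$ is small, there is $t\in[t_0,t_0+T_1-1]$ such that $G*v(t)\le\beta/6$ on this ball. Since $v_t\le\Delta v+v+z$,

$$
v(t+1)\le e\,G*v(t)+e\int_0^1e^{(1-s)\Delta}z(t+s)\,ds.
$$

If $R_1>R+\ell$ is large enough, the integral is at most $2\eta_1$ on the ball, because $z\le1$ everywhere. Thus $v(t+1)\le\beta\le\bar v$ on the ball, while $\bar v=1$ on its boundary. By comparison, $v\le\bar v$ there until time $t_0+T_1$. □

**Remark 3.2.** Lemmas 3.1 and 3.2, and their proofs, remain valid if $v$ is replaced at one instant by a smaller nonnegative function.

On the bath scale, a large quiet disc cannot be reignited quickly.

**Lemma 3.3.** *Let $0<k<k_2$. There are $\beta,R_2,C_2>0$, depending only on $\theta$ and $k$, such that if an admissible solution satisfies $v(x,t_0)\le\beta$ for $|x-x_0|\le R_2$, then*

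$$
v(x_0,t)\le\theta/2\qquad\text{for }t_0\le t\le t_0+(C_2\nu)^{-1}.
$$

**Proof.** Take $x_0=0$ and $t_0=0$. For small $\eta>0$, the cubic $f+\eta$ has extreme zeros $p_-\in(0,\theta/4)$ and $p_+\in(1,2)$. An affine change of unknown reduces its front equation to (2.5), with parameters close to $(\theta,k)$. Lemma 2.2 thus provides a nondecreasing $P$, going from $p_-$ to $p_+$, with

$$
k(K_1*P-P)+f(P)\le-\eta.
$$

This profile may be discontinuous, so we smooth it. Let $\Theta(s)=(1+e^{-s/\nu})^{-1}$ and $P_\nu=P*\Theta'$. We have $\Theta(1-\Theta)=\nu\Theta'$ and $\nu|\Theta''|\le\Theta'$, whence $\nu|P_\nu''|\le P_\nu'$. If $\Lambda$ is a Lipschitz constant of $f$ on $[0,2]$, then

$$
\begin{aligned}
|f(P_\nu)-f(P)*\Theta'|(s)&\le\Lambda\iint|P(s-r)-P(s-r')|\,\Theta'(r)\Theta'(r')\,dr\,dr'\\
&=2\Lambda\int\big(\Theta(1-\Theta)\big)(s-r)\,dP(r)=2\Lambda\nu P_\nu'(s).
\end{aligned}
$$

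Consequently,

$$
k(K_1*P_\nu-P_\nu)+f(P_\nu)\le-\eta+2\Lambda\nu P_\nu'. \tag{3.2}
$$

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $C_2=3+2\Lambda$. For $0\le C_2\nu t\le1$ set

$$
\bar v(x,t)=P_\nu(s),\qquad s=\langle x\rangle-R+C_2\nu t.
$$

We claim that $K*\bar v\le(K_1*P_\nu)(s)+o(1)$ as $R\to\infty$, uniformly in $x$, $t$ and $\nu\le1$. For $|x|\le R/2$, the left side tends to $p_-$ and the claim is clear. For $|x|\ge R/2$ and $|x'|\le R^{1/3}$,

$$
\langle x+x'\rangle\le\langle x\rangle+x'\cdot x/|x|+O(R^{-1/3}).
$$

The claim follows because $K$ has marginal $K_1$, its mass outside $\{|x'|\le R^{1/3}\}$ tends to zero, and $K_1*P_\nu$ is $1$-Lipschitz.

Moreover $\nu^2\Delta\bar v\le3\nu P_\nu'(s)$. By (3.2), for large $R$ the function $\bar v$ is a supersolution of $u_t=\nu^2\Delta u+k(K*u-u)+f(u)$. The function $v$ is a subsolution, since $vw\ge0$.

Choose $s_1$ such that $P_\nu(s_1)\ge1$ for all $\nu\le1$, and put $\beta=p_-$ and $R_2=R+s_1$. Then $v(\cdot,0)\le\bar v(\cdot,0)$. Hence $v(0,t)\le P_\nu(2-R)$, which is at most $\theta/2$ for large $R$. □

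**Proof of Theorem 3.1.** Take $\beta,R_2,C_2$ from Lemma 3.3. Then take $R_1,\eta_1,T_1,b_1$ from Lemma 3.2 with $j=k$. Fix $x_0$, and let $m(t)=\int G(x-x_0)v\,dx$ on the bath scale. By (F), there is $m_0$ such that $m(t)\le m_0$ implies $z(x,t)\le\eta_1$ for $|x-x_0|\le R_2+1$.

Choose $b_0\le b_1$ with $3(T_1+1)\sqrt{b_0/a}<m_0^2/6$. For $b\le b_0$, let $T\ge8/b$ be a multiple of $T_1+1$. By (3.1), the mean of $m$ on $[0,T]$ is at most $3\sqrt{b/a}$. So on some subinterval $[t_0-1,t_0+T_1]$ its integral is less than $m_0^2/6$. As $m'\le3$, this forces $m\le m_0$ on $[t_0,t_0+T_1]$.

Now let $\varepsilon$ be so small that $\nu R_1\le1$ and $C_2\nu T\le1$. Lemma 3.2 gives $v(x,t_0+T_1)\le\beta$ for all $|x-x_0|\le R_2$. Lemma 3.3 then gives $v(x_0,T)\le\theta/2$.

The time $t_0$ depends on $x_0$ and on the solution, but $T$ does not. Therefore $v(\cdot,T)\le\theta/2$ in the whole plane. By (2.3) and comparison, $v\le\frac\theta2e^{-\theta(t-T)/4}$ for $t\ge T$. □

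## 4. Conduction outside the window

**Theorem 4.1.** *Consider (RM) with $\theta_*<\theta<1/2$ and $k\in[0,k_1)\cup(k_2,\infty]$. There is $a_0>0$, for each $a\in(0,a_0]$ there is $b_0>0$, and for each $b\in(0,b_0]$ there is $\varepsilon_0>0$, such that the following holds for $\varepsilon\le\varepsilon_0$. Some admissible solution depending only on $(x_1,t)$, with $v_0\in L^1(\mathbb R)$, satisfies*

$$
v(\xi(t),t)\ge1/2\qquad\text{for all }t\ge0,
$$

*where $\xi$ is Lipschitz and $\operatorname{ess\,inf}\xi'>0$.*

The smallness conditions of Theorems 3.1 and 4.1 can be met simultaneously for finitely many values of $k$. This answers the question of Section 1.

**Corollary 4.1.** *For (RM) with $\theta_*<\theta<1/2$, there are fixed $a,b,\sigma_i,\sigma_e,\sigma_s>0$ for which a wave propagates forever when $\Gamma=0$ and when $\Gamma=\infty$, while every admissible solution returns to rest for some $\Gamma\in(0,\infty)$.*

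In this section $x$ denotes a single space variable. We write the equation as

$$
v_t=\mathcal Lv+h(v)+E, \tag{4.1}
$$

and distinguish two cases.

* **Case I: $k_2<k<\infty$.** We use the bath scale, with $\mathcal Lv=\nu^2v_{xx}+k(K_1*v-v)$, $h=f$, $E=-vw$ and $p=1$. We take $\Phi(x)=P(-x)$ and the speed $c$ from (2.5).
* **Case II: $0\le k<k_1$.** We use the tissue scale, with $\mathcal Lv=v_{xx}$, $h(v)=f(v)-kv$, $E=kz-vw$ and $p=p_k$. We take for $\Phi$ the decreasing logistic front, with speed $c=c_k$.

The case $k=\infty$ is a rescaling of $k=0$.

In both cases $c>0$, $\Phi$ decreases from $p$ to $0$, $\Phi''$ is bounded, and $\Phi'\to0$ at infinity. Also $\Phi'<0$. In Case I this is because, at a zero of $\Phi'$, the differentiated equation would give $K_1*\Phi'=0$, which is impossible.

As in [12], there are $A\ge1$ and $\lambda,q_0>0$ such that, for $0\le q\le q_0$, the functions

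$$
\Phi\big(x-ct\mp Aq(1-e^{-\lambda t})\big)\pm qe^{-\lambda t} \tag{4.2}
$$

are super- and subsolutions of $u_t=\mathcal Lu+h(u)$, up to a residual $O(\nu^2)$ in Case I. Indeed, one chooses $\lambda,q_0$ so that $h'\le-\lambda$ within distance $2q_0$ of $0$ and $p$. One then chooses $A$ large, using the lower bound on $|\Phi'|$ where $q_0\le\Phi\le p-q_0$.

For $q,L>0$, let $\mathcal C$ be the set of functions with

$$
\min\{\Phi(x+1),\Phi(-x-2L)\}-q\le v(x)\le\Phi(x)+q. \tag{4.3}
$$

**Lemma 4.1.** *Let $q$ be small, then $T$ large, and then $L$ large and $\eta$ small. In Case I assume $\nu\le\eta$. Suppose that $0\le v\le1$ solves (4.1) on $[0,T]$, with $v(\cdot,0)\in\mathcal C$, with $E\le\eta$ everywhere, and with $E\ge-\eta$ for $x\ge-3L$. Then $v(\cdot+\ell,T)\in\mathcal C$ for some $\ell$ with $|\ell-cT|\le1$. Moreover, on $[0,T]$,*

$$
v\le\Phi(x-ct-1)+2q\ \text{ for all }x,\qquad v\ge\Phi(x-ct+2)-2q\ \text{ for }x\ge-L/2. \tag{4.4}
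$$

**Proof.** Here $o(1)$ refers to $\eta\to0$ and $L\to\infty$, with $q,T$ fixed.

*The unperturbed equation.* Let $u_-\le u\le u_+$ solve (4.1) with $E=0$ and respective data

$$
\Phi(x+1)-q,\qquad \max\{v(x,0),\Phi(x+1)-q\},\qquad \Phi(x)+q.
$$

By (4.2),

$$
\begin{aligned}
u_-&\ge\Phi(x-ct+1+Aq)-qe^{-\lambda t}-o(1),\\
u_+&\le\Phi(x-ct-Aq)+qe^{-\lambda t}+o(1).
\end{aligned}\tag{4.5}
$$

Initially, one of $u-u_-$ and $u_+-u$ has integral over $[0,1]$ at least $\frac12\int_0^1(\Phi(x)-\Phi(x+1))\,dx$. Suppose it is the first.

Fix $M$ such that $|\Phi'|\le1/(2A)$ outside $[-M,M]$. We have $(u-u_-)(1)\ge e^{-C}e^{\mathcal L}(u-u_-)(0)$. The kernel of $e^{\mathcal L}$ is bounded below on compact sets, uniformly in $\nu\le1$; in Case I it dominates $ke^{-k}e^{\nu^2\partial_x^2}K_1$. Hence $(u-u_-)(x,1)\ge\delta_1$ for $|x-c|\le M+3$, with $\delta_1>0$ independent of $q$ and $\nu$.

Let $\delta=\min\{1,Aq_0,\delta_1/\|\Phi'\|_\infty\}$ and $q\le\delta/(6A)$. Treating this interval and its complement separately, we get

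$$
u(x,1)\ge\Phi(x-c+1+Aq-\delta)-q-\frac\delta{2A}.
$$

A second use of (4.2) gives

$$
u(x,T)\ge\Phi(x-cT+1+2Aq-\delta/2)-q_0e^{-\lambda(T-1)}-o(1).
$$

Take $T$ with $q_0e^{-\lambda(T-1)}\le q/4$, and set $\ell=cT+Aq$. Together with (4.5), this yields

$$
\Phi(x-\ell+1)-q/2\le u(x,T)\le\Phi(x-\ell)+q/2. \tag{4.6}
$$

In the other alternative, the same argument improves the upper bound and gives (4.6) with $\ell=cT-Aq$.

*The perturbed equation.* Since $E\le\eta$, we have $v\le u+o(1)$ everywhere. On $x\ge-L$ the data of $u$ and $v$ agree and $E\ge-\eta$. As $\mathcal Le^{\pm x/2}\le Ce^{\pm x/2}$, comparison on this half-line gives $u-v\le o(1)+e^{Ct-(x+L)/2}$. Thus $v\ge u-o(1)$ for $x\ge-L/2$, and (4.4) follows from (4.5).

For the remaining points we use the reflected subsolution

$$
\psi=\Phi\big(-x-2L-ct+2Aq(1-e^{-\lambda t})\big)-2qe^{-\lambda t}.
$$

For large $L$, it is negative on $x\le-3L$ and lies initially below $v$ on $x\le-L/4$. The same comparison on $[-3L,-L/4]$, now with $e^{Ct+(x+L/4)/2}$, gives $v\ge\psi-o(1)$ for $x\le-L/2$. There we obtain $v(x,T)\ge\Phi(\ell-x-2L)-q$. With (4.6), this proves $v(\cdot+\ell,T)\in\mathcal C$. □

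**Proof of Theorem 4.1.** *Choice of constants.* In Case II we need an auxiliary front. Write $p=2S/3+s$. Since $S>1.3$ and $p\le1$, we have $0<s<0.134$. Define $j_*$ by $p_{j_*}=2S/3-s$, which exceeds $S/2$. By (2.4), $c_{j_*}=-c$ and

$$
p_{j_*}(j_*-k)=\Big(\frac{2S}3-s\Big)\frac{2S}3\,s>0.6\,s>\Big(p-\frac S3\Big)s=k_1-k.
$$

We can therefore fix $j\in(k_1,j_*)$ and positive numbers $\alpha<p_j$ and $\omega<j-k$ with

$$
k+\alpha\omega>k_1. \tag{4.7}
$$

Subtracting a small positive constant from $f(v)-jv$, we obtain an increasing logistic front $\Psi(x-c't)$. It is a subsolution of $u_t=u_{xx}+f(u)-ju$, with

$$
0<c'<c,\qquad\Psi(-\infty)<0,\qquad\alpha<\Psi(+\infty)<p_j.
$$

Normalize it by $\Psi(0)=0$, and define $\ell_0$ by $\Psi(\ell_0)=\alpha$.

In Lemma 4.1 take $3q\le\theta/2$ and $T\ge2/c$. In Case II require also $p-3q\ge p_j$ and $c-1/T>c'$. Choose $C_0$ with $\Phi(C_0-2)\le q$ and $\Phi(3-C_0)\ge p-q$. Then fix $L\ge2C_0$ and $\eta$. Below, $C$ denotes constants independent of $a,b,\nu$.

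*Propagation of the front.* Let $w_0=0$, and let $v_0$ be the positive part of the lower bound in (4.3). It has compact support. In Case II with $k>0$, assume for the moment that

$$
z\le b\le\eta. \tag{4.8}
$$

Suppose Lemma 4.1 has been applied on $n$ consecutive intervals of length $T$. Interpolating the successive shifts gives a piecewise linear function $X$, with $X(0)=0$ and $|X'-c|\le1/T$. By (4.4),

$$
v\le3q\ \text{ for }x\ge X(t)+C_0,\qquad v(X(t)-C_0,t)\ge p-3q\ge1/2. \tag{4.9}
$$

For fixed $t\le nT$, we have $v_t\le\mathcal Lv-\theta v/4+b$ on $x\ge X(t)+C_0$ at all earlier times, and $v_0=0$ there. A stationary supersolution gives

$$
v(x,t)\le e^{-\lambda_1(x-X(t)-C_0)}+4b/\theta
$$

for a small fixed $\lambda_1>0$. Let $\tau(x)$ be the first time at which $X\ge x$, with $\tau(x)=\infty$ if this has not yet occurred. Integrating the equation for $w$, we find

$$
w(x,t)\le a\big((t-\tau(x))_++C\big). \tag{4.10}
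$$

During the next time interval, it follows that $w\le a(6L/c+C+T)$ on $x\ge X(nT)-3L$. This is at most $\eta$ for small $a$, so Lemma 4.1 applies again. By induction and (4.9), the theorem holds in Case I and for $k=0$.

For $0<k<k_1$ it remains to justify (4.8). We do this by showing that the excited zone has bounded length. Each of the next estimates at time $t$ uses (4.8)–(4.10) only up to time $t$.

*Duration of the plateau.* We claim that, for small $a$ and some $x_0=x_0(a)$,

$$
v(x,t)\ge\alpha\qquad\text{if }x\ge x_0\ \text{ and }\ 2C_0/c\le t-\tau(x)\le\omega/a. \tag{4.11}
$$

Fix such a point and put $Y(t')=x-\ell_0-c'(t-t')$. Going backward in time, this line meets $X(t')-C_0$ within a time $C/a$. It does so at a positive time if $x_0$ is large.

The function $t'-\tau(Y(t'))$ is increasing. So in the wedge between the two curves we have $t'-\tau(x')\le\omega/a+2\ell_0/c$. By (4.10), $w\le j-k$ in the wedge for small $a$. On both sides of the wedge $v\ge\Psi(x'-Y(t'))$, by $\Psi(0)=0$ and (4.9). Comparison proves (4.11).

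*Extinction of the wake.* By (4.7), we can fix $j'\in(k_1,k+\alpha\omega)$. Take the constants of Lemma 3.2 for $j'$ and $\beta=\theta/4$, and set

$$
T_2=\omega/a+2(R_1+\ell_0)/c+T_1.
$$

By (4.11), for $x\ge x_0$ and $t-\tau(x)\ge\omega/a$,

$$
w(x,t)\ge e^{-b(t-\tau(x))}\alpha(\omega-Ca).
$$

Choose $a$ small, and then $b\le\min\{b_1,\eta_1,\eta,\theta^2/16\}$ small. Then $k+w\ge j'$ whenever $x\ge x_0$ and $\omega/a\le t-\tau(x)\le T_2+2R_1/c$. Lemma 3.2 now gives

$$
v(X(t-T_2),t)\le\theta/4\qquad\text{for }t\ge t_1, \tag{4.12}
$$

where $t_1$ is a multiple of $T$ that is independent of $\nu$.

At time $t_1$ we set $v=0$ on $x<X(t_1-T_2)$ and continue the evolution. For small $a$ this preserves the translated condition (4.3), whose lower bound is negative on the modified set. It preserves the upper bounds, it does not affect the wedges, and it is allowed in Lemma 3.2 by Remark 3.2. Thus (4.9)–(4.12) remain valid.

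By (2.3) and (4.8), the constant $\theta/4$ is a supersolution. Hence $v\le\theta/4$ on $x\le X(t-T_2)$ for $t\ge t_1$. At these times, $v\le\theta/2$ outside an interval of length $L_2=2cT_2+C_0$.

*Closing the induction.* Let $m(t)=\int v\,dx$. Since $\int(z-v)\,dx=0$, we always have $m'\le m$. For $t\ge t_1$, (2.3) gives $m'\le-\theta m/4+L_2$. So, as long as the construction applies,

$$
m\le m_*:=\max\{e^{t_1}m(0),\,4L_2/\theta\},
$$

and $m_*$ is independent of $\nu$. On the following interval of length $T$ we have $m\le e^Tm_*$. On the tissue scale $z\le\nu m/2$. Thus (4.8) holds on that interval if $\nu e^Tm_*\le2b$, and the induction continues for all time. The modified state at time $t_1$ is the required initial datum. □

## 5. The FitzHugh–Nagumo kinetics

For (FHN), the variable $w$ may become negative, so the barriers of Section 3 are not available. We prove the block for travelling waves only.

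**Theorem 5.1.** *Consider (FHN) with $0.48\le\theta<1/2$ and $b=\rho a$, where $0<\rho\le1$.*

(i) *There is $a_0=a_0(\rho)>0$, and for each $a\in(0,a_0]$ there is $\varepsilon_0>0$, with the following property. If $\varepsilon\le\varepsilon_0$ and $0.07\le k\le0.08$, then the only bounded planar travelling wave, of any speed, is $(v,w)=(0,0)$.*

(ii) *If $\rho$ and then $a$ are sufficiently small, then for any conductivities a travelling pulse exists for all sufficiently small and all sufficiently large $\Gamma$.*

**Proof.** For (i) we use the bath scale. A wave $(V,W)(s)$, with $s=x_1+ct$ and $c\ge0$, satisfies

$$
cV'-\nu^2V''=F:=k(Z-V)+f(V)-W,\qquad cW'=a(V-\rho W),\qquad Z=K_1*V. \tag{5.1}
$$

*An energy criterion.* We first show that $V\equiv0$ whenever

$$
\inf_{\xi\in\mathbb R}\Big(\frac{k\xi^2}{1+\xi^2}+\frac{ab}{b^2+c^2\xi^2}\Big)>\sup_{s}\,(1-V)(V-\theta). \tag{5.2}
$$

We have $W=J_c*V$, where $\hat J_c=a/(b+ic\xi)$. Multiply the first equation of (5.1) by $\chi^2V$, with $\chi=e^{-\delta|s|}$, and integrate. The derivative terms are bounded below by $-(c\delta+\nu^2\delta^2)\|\chi V\|_2^2$.

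The kernels $K_1$ and $J_c$ decay exponentially, and $J_0$ is a point mass. By Young's inequality, commuting them with $\chi$ costs $O(\delta)\|\chi V\|_2^2$. Plancherel's theorem and (5.2) then give $\chi V=0$ for small $\delta$.

The right side of (5.2) is at most $(1-\theta)^2/4\le0.0676$. If $|\xi|\ge6$, the first term on the left exceeds $0.068$. If $|\xi|\le6$ and $c\le b/6$, the second is at least $1/2$. We may therefore assume $c>b/6$.

*A priori estimates.* From now on, $C$ depends only on $\rho$. Evaluating (5.1) along maximizing and minimizing sequences gives

$$
f(\sup V)\ge\inf W,\qquad f(\inf V)\le\sup W. \tag{5.3}
$$

Since $|W|\le\|V\|_\infty/\rho$, it follows that $|V|,|W|,|F|\le C$. From

$$
cV'(s)=\int_0^\infty e^{-r}F(s+\nu^2r/c)\,dr
$$

we obtain $|V'|\le C/c$, then $|F'|\le C/c$, and finally $|cV'-F|\le C\nu^2/c^2$. As $c>b/6$, we can choose $\varepsilon_0$ so that

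$$
|cV'-F|\le\sqrt a. \tag{5.4}
$$

Let $m_-=(-\inf V)_+$ and $m_+=(\sup V-1)_+$. We claim that

$$
-km_--C\sqrt a\le W\le k(1+m_+)+C\sqrt a. \tag{5.5}
$$

For the upper bound, assume $\sup W>0$ and put $Y=W+\sqrt a\,V$. Along a maximizing sequence for $W$ with $W'\to0$, we have $V\to\rho\sup W>0$. Hence $\sup Y\ge\sup W$.

Along a maximizing sequence for $Y$ with $Y'\to0$, we therefore have $\liminf V\ge0$. By (5.1) and (5.4), also $F=O(\sqrt a)$ along it. Since $f(v)\le kv$ for $v\ge0$, the upper bound in (5.5) follows. The lower bound is proved in the same way, using $f(v)\ge kv$ for $v\le0$.

Combining (5.3) and (5.5), we get

$$
m_-(1+m_-)(0.48+m_-)\le0.08(1+m_+)+C\sqrt a,\qquad \tfrac12m_+\le0.08\,m_-+C\sqrt a.
$$

For small $a$, these give first $m_+\le0.03$, then $m_-\le1/8$, and $W\le0.1$.

*Absence of ignition.* Let $Z_-(s)=\int_0^\infty e^{-r}V(s-r)\,dr$. Then $Z_-'=V-Z_-$ and $Z\le\frac12(Z_-+1.03)$. At a point where $V=1/4$ and $Z_-\le1/4$, we have

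$$
cV'\le f(1/4)+0.39k+k/8+C\sqrt a\le-0.0431+0.0412+C\sqrt a<0.
$$

So once both $V$ and $Z_-$ are less than $1/4$, they remain so for all larger $s$.

By the equation for $W$, the means of $V$ over long intervals are at most $0.1+o(1)$. The same then holds for $Z_-$, so $\liminf_{s\to-\infty}Z_-\le0.1$. Choose $s_n\to-\infty$ realizing this lower limit, with $Z_-'(s_n)\to0$. For large $n$, both $V(s_n)$ and $Z_-(s_n)$ are less than $1/4$. Therefore $V<1/4$ on $\mathbb R$. The right side of (5.2) is now negative, and (i) follows.

*Existence of pulses.* For $\Gamma=0$ and $\Gamma=\infty$, the system is the classical FitzHugh–Nagumo system. For $0<\theta<1/2$, small $\rho$ and small $a$, it has a fast pulse [13]. The linearization about this pulse is Fredholm of index zero, and $0$ is an algebraically simple eigenvalue [14,19].

In the length units of (2.1), write the wave equation in $H^1(\mathbb R)$ as

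$$
V-\mathcal M_{c,\Gamma}\big(V+f(V)-J_c*V\big)=0,
$$

where $\mathcal M_{c,\Gamma}$ has symbol $(1+ic\xi+Q_\Gamma(\xi))^{-1}$. Since $Q_\Gamma\ge D\xi^2$, this symbol and its $c$-derivative are continuous in the supremum norm for $(c,\Gamma)\in(0,\infty)\times[0,\infty]$. The left side is thus $C^1$ in $(V,c)$, and both it and its derivative are continuous in $\Gamma$.

At either endpoint, the derivative with respect to $(V,c)$ at the pulse is onto. Indeed, by algebraic simplicity, the derivative of the wave system with respect to $c$, namely $(V',W')$, spans a complement of the range of the linearization. The implicit function theorem proves (ii). □

## 6. Conclusion

The depth resistance does not simply interpolate between the dynamics of its two limits. In the regime considered here, lowering it first abolishes conduction and then restores it. For the Rogers–McCulloch kinetics, the two transitions are given asymptotically by (1.2). Between them, the bath returns every admissible state to rest without any applied current, whatever the size of the rectangle.

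Several questions are left open. We do not treat the endpoints $k_1,k_2$, unequal anisotropy or general domains. For the classical kinetics we exclude travelling waves, but we do not prove that all solutions decay. The smallness conditions on $a$, $b$ and $\varepsilon$ are not quantified, and the value $\theta=0.25$ that appears in [1] lies outside our range. Whether the window persists at measured conductivities and for detailed ionic models calls for a numerical study.
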